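\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PoA}{\operatorname{PoA}}
\newcommand{\PoAcc}{\operatorname{PoA}^{\mathrm{cc}}}
\newcommand{\WOPT}{W_{\mathrm{OPT}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ang}[1]{\langle #1\rangle}

\begin{document}
\title{The Exact Worst-Case Price of Anarchy\\ for Graph Coloring Games with Concave Payoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a graph coloring game with concave payoff, every vertex of a graph picks one of $k$ consecutive integers as its color. An edge whose colors are at distance $z$ pays $f(z)$ to both endpoints, where $f$ is non-negative and concave on $[0,k]$. Kliemann, Shirazi Sheykhdarabadi, and Srivastav (2015) placed the worst price of anarchy in this class between $2$ and $3$, and their experiments suggested an upper bound of $2.5$.

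\smallskip
We determine the worst case for every $k\ge 2$. The maximum of the price of anarchy over all graphs and all such $f$ is
\[
 2+\frac{2(2\ell-k)(k-1-\ell)}{k^2-k+2\ell},
 \qquad\text{where } \ell=\Big\lfloor\frac{3k-1}{4}\Big\rfloor .
\]
This number is less than $\frac94$, tends to $\frac94$ as $k\to\infty$, and is attained on a complete bipartite graph.

\smallskip
We also give an explicit bound for each distance $\ell$ at which $f$ may have its largest value. The bound is strictly below $2$ when $\ell<\frac k2$. It is tight for pure Nash equilibria when $\ell\ge\frac{k-1}{3}$, and it is valid and tight for coarse correlated equilibria for every $\ell$. The proofs solve a family of zero-sum games by placing values of Chebyshev polynomials on arithmetic progressions of colors.
\end{abstract}

\section{Model, Notation, Basic Notions}

Throughout, $G=(V,E)$ is a finite simple graph with $m\ge1$ edges and no isolated vertices, and $N(v)$ is the neighborhood of a vertex $v$. There are $k\ge2$ colors. Only their differences matter, so we put $D:=k-1$ and take the \emph{spectrum} to be $\cC:=\{0,\dots,D\}$. This is also the set of possible distances between colors. We write $z_+:=\max\{z,0\}$.

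The players are the vertices, and a strategy profile is a \emph{coloring} $c\colon V\to\cC$. For a non-negative function $f$, the \emph{payoff} of $v$ and the \emph{welfare} of $c$ are
\[
 \mu_v(c):=\sum_{w\in N(v)} f\big(|c(v)-c(w)|\big),
 \qquad W(c):=\sum_{v\in V}\mu_v(c).
\]
Let $f^*:=\max_{i\in\cC}f(i)$, and call $\ell\in\cC$ a \emph{peak} of $f$ if $f(\ell)=f^*$. The largest welfare $\WOPT$ of a coloring is at most $2mf^*$. We denote by $\cF_k$ the class of non-negative concave functions on $[0,k]$ with $f^*>0$, which is the class considered in \cite{KSS}. Its members with a peak at $\ell$ form the subclass $\cF_{k,\ell}$.

Let $c[v\leftarrow t]$ be the coloring obtained from $c$ by giving color $t$ to $v$. We call $c$ \emph{stable}, or a pure Nash equilibrium, if $\mu_v(c[v\leftarrow t])\le\mu_v(c)$ for all $v$ and $t$. The \emph{price of anarchy} \cite{KP} is
\[
 \PoA(G,k,f):=\max_{c\text{ stable}}\frac{\WOPT}{W(c)} .
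\]
A move by one player changes the welfare by twice the change in her payoff. Thus every optimal coloring is stable, and the maximum is over a non-empty set.

A random coloring $c$ is a \emph{coarse correlated equilibrium} if $\mathbb E\,\mu_v(c[v\leftarrow t])\le\mathbb E\,\mu_v(c)$ for all $v$ and all fixed $t\in\cC$. This notion includes stable colorings and mixed Nash equilibria. We write $\PoAcc(G,k,f)$ for the supremum of $\WOPT/\mathbb E\,W(c)$ over all coarse correlated equilibria.

\section{Previous, Related Work and Our Contribution}

\subsection*{Previous and Related Work}

If each player counts the neighbors whose color differs from hers, the worst price of anarchy is $\frac{k}{k-1}$, see Hoefer \cite{Hoe} and Kun, Powers, and Reyzin \cite{KPR}. The latter authors asked about payoffs that depend on the distance between colors.

Kliemann, Shirazi Sheykhdarabadi, and Srivastav \cite{KSS} took up this question with the model above. They proved $\PoA(G,k,f)\le3$ for all $f\in\cF_k$, and $\PoA(G,k,f)\le 2$ if $f$ is non-decreasing or has a peak $\ell\le\frac k2$. Their largest lower bound is $2$. It holds for $f(z)=z$ and, when $k$ is even, for \emph{cyclic payoff} $f(z)=\min\{z,k-z\}$. For cyclic payoff and odd $k$ they obtained the lower bound $\frac32(1-\frac1k)$. Their upper bounds go through a \emph{local parameter} $\lambda(f,k)$, which they estimate by a \emph{splitting technique}. We use both tools and recall them in Section~\ref{sec:local}. We know of no later improvement of these bounds. Other work on coloring and clustering games, such as \cite{RS,KS}, studies coalitions or the influence of the graph topology.

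Two general ideas used below are also known. Davis et al.\ \cite{DGK} relate the equilibria of a game played along all edges of a network to those of the underlying two-player game; Lemma~\ref{lem:equalizer} is a simple instance of this connection. The passage from stable colorings to coarse correlated equilibria in Remark~\ref{rem:local} follows the smoothness arguments of Roughgarden \cite{Rou} and their version with randomized deviations, see \cite{APW}.

\subsection*{Our Direction}

We address three of the open problems in \cite{KSS}. The first is to lower the general bound from $3$ to $2.5$, as computer experiments there suggested. The second is to bound the local parameter by less than $2$, in terms of the position of the peak, when the peak lies left of the middle. The third is to find further functions for which some graph has price of anarchy equal to the local parameter.

\subsection*{Our Contribution and Techniques}

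Our main result, Theorem~\ref{thm:main}, states that for every $k\ge2$,
\[
 \max_{G,\ f\in\cF_k}\PoA(G,k,f)
 =2+\frac{2(2\ell-k)(k-1-\ell)}{k^2-k+2\ell}
 \qquad\text{with } \ell=\Big\lfloor\frac{3k-1}{4}\Big\rfloor .
\]
The best bound independent of $k$ is therefore $\frac94$. The price of anarchy can exceed $2$ precisely when $k\ge5$.

More generally, we compute the largest local parameter $\Lambda(k,\ell)$ in each class $\cF_{k,\ell}$; the formula is \eqref{eq:Lambda}. It is less than $2$ for every $\ell<\frac k2$ (Proposition~\ref{prop:values}). For every $\ell$, it is the worst value of $\PoAcc$ in the class. For $\ell\ge\frac{k-1}{3}$, it is also the worst value of $\PoA$ (Theorem~\ref{thm:peak}).

Two further results come out of the proofs. The bound $\frac94$ remains true if $f$ is non-negative and concave only on $[0,k-1]$, and in this larger class it is attained with five colors. For cyclic payoff and odd $k$, the worst price of anarchy is exactly $\frac{2k}{k+1}$.

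The main idea is to look for a distribution of colors against which all colors earn the same payoff. Used as a splitting, such a distribution gives an upper bound. Placed on both sides of a complete bipartite graph, it gives a stable coloring that meets this bound. For tent-shaped functions, the requirement of equal payoffs leads to the recurrence of the Chebyshev polynomials. When the recurrence produces a negative weight, we stop it early and use two different distributions for the upper and the lower bound on the local parameter.

\subsection*{Open Problems}
\begin{itemize}
\item For the pairs $(k,\ell)$ of types II and III in Section~\ref{sec:chain}, all of which have $0<\ell<\frac{k-1}3$, we do not determine the worst \emph{stable coloring} in $\cF_{k,\ell}$. A better bound for these pairs would need an argument that fails for coarse correlated equilibria.
\item The graphs attaining the maximum in Theorem~\ref{thm:main} have degree about $3k$. What is the exact worst case for a prescribed maximum degree?
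\end{itemize}

\section{The Local Parameter}\label{sec:local}

In this section $f$ is non-negative and concave on $[0,D]$, with $f^*>0$. A \emph{weighting} is a non-zero function $y\colon\cC\to\mathbb R_{\ge0}$. Its \emph{mass} and its \emph{profile} with respect to $f$ are
\[
 |y|:=\sum_{p\in\cC}y(p),\qquad \Phi_y(t):=\sum_{p\in\cC}y(p)\,f(|t-p|)\quad(t\in\cC).
\]
If a player has $y(p)$ neighbors of each color $p$, then color $t$ earns her $\Phi_y(t)$. The \emph{local parameter} is
\begin{equation}\label{eq:local}
 \lambda(f,k):=\sup_y\frac{|y|\,f^*}{\max_{t\in\cC}\Phi_y(t)} .
\end{equation}
Concavity and $f^*>0$ give $f(0)+f(1)>0$, so the denominator is positive. The definition in \cite{KSS} uses integer weightings only, which gives the same value by scaling and continuity.

\begin{remark}\label{rem:local}
For every graph $G$ we have $\PoA(G,k,f)\le\PoAcc(G,k,f)\le\lambda(f,k)$.
\end{remark}
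\begin{proof}
Only the second inequality needs proof. Let $c$ be a coarse correlated equilibrium and $v\in V$. Let $y(p)$ be the expected number of neighbors of $v$ with color $p$. Then $|y|=\deg(v)$ and
\[
 \mathbb E\,\mu_v(c)\ge\max_t\mathbb E\,\mu_v(c[v\leftarrow t])=\max_t\Phi_y(t)\ge\frac{\deg(v)f^*}{\lambda(f,k)} .
\]
Summing over $v$ gives $\mathbb E\,W(c)\ge 2mf^*/\lambda(f,k)\ge\WOPT/\lambda(f,k)$.
\end{proof}

The next lemma is the splitting technique of \cite{KSS}, stated without normalization.

\begin{lemma}\label{lem:split}
If a weighting $x$ satisfies $\Phi_x(p)\ge a>0$ for all $p\in\cC$, then $\lambda(f,k)\le|x|f^*/a$.
\end{lemma}
\begin{proof}
Every weighting $y$ satisfies
\begin{equation}\label{eq:swap}
 |x|\max_t\Phi_y(t)\ \ge\ \sum_t x(t)\Phi_y(t)\ =\ \sum_p y(p)\Phi_x(p),
\end{equation}
and the last sum is at least $a|y|$.
\end{proof}

As in \cite{KSS}, we reduce to tent functions. For $L\in\{D,k\}$ and an integer $1\le\ell<L$, let
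\[
 f_{\ell,L}(z):=\min\Big\{\frac z\ell,\ \frac{L-z}{L-\ell}\Big\}\qquad(0\le z\le L).
\]
We also put $f_{0,L}(z):=1-z/L$, and abbreviate $f_\ell:=f_{\ell,k}\in\cF_{k,\ell}$.

\begin{remark}\label{rem:tent}
If $f$ is non-negative and concave on $[0,L]$ and has a peak $\ell<L$, then $\lambda(f,k)\le\lambda(f_{\ell,L},k)$.
\end{remark}
\begin{proof}
Concavity gives $f/f^*\ge f_{\ell,L}$, and $f_{\ell,L}^*=1$. Now apply \eqref{eq:local}.
\end{proof}

The following observation lets us place weight at non-integer positions, so that no rounding errors arise.

\begin{remark}\label{rem:real}
Let $f$ be a positive multiple of some $f_{\ell,L}$. Given finitely many points $s_i\in[0,D]$ with weights $w_i\ge0$, not all zero, there is a weighting $x$ with $|x|=\sum_iw_i$ and $\Phi_x(p)=\sum_iw_if(|p-s_i|)$ for all $p\in\cC$.
\end{remark}
\begin{proof}
For $p\in\cC$, the map $s\mapsto f(|p-s|)$ is affine between consecutive integers. So a weight $w$ at $j+\eta$, with $j$ an integer and $0<\eta<1$, can be replaced by $(1-\eta)w$ at $j$ and $\eta w$ at $j+1$.
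\end{proof}

\section{A First Upper Bound}\label{sec:first}

We begin with a short proof of the bound $\frac94$ under the weaker assumption that $f$ is non-negative and concave on $[0,D]$. Peaks in the left half are handled by a centered version of a splitting from \cite{KSS}. The strict inequality will be needed in Section~\ref{sec:general}.

\begin{lemma}\label{lem:two}
Let $L\in\{D,k\}$, let $1\le\ell\le L/2$ be an integer, and put $a:=(D-\ell)/2$. Let $x$ consist of unit weights at $a$ and $a+\ell$. With respect to $f_{\ell,L}$, we have $\Phi_x(p)\ge1$ for all $p\in\cC$. The inequality is strict if $\ell<L/2$ and $p\notin[a,a+\ell]$.
\end{lemma}
\begin{proof}
For $p\in[a,a+\ell]$ the two distances add up to $\ell$, so $\Phi_x(p)=1$. Any other color $p$ has a distance $z\in(0,a]$ from this interval, and then $\Phi_x(p)=\psi(z):=f_{\ell,L}(z)+f_{\ell,L}(z+\ell)$. The function $\psi$ is concave on $[0,a]$, with $\psi(0)=1$ and
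\[
 \psi(a)=1+a\Big(\frac1\ell-\frac1{L-\ell}\Big)\ \text{ if } a\le\ell,
 \qquad
 \psi(a)=\frac{2L-D}{L-\ell}\ \text{ if } a\ge\ell .
\]
Thus $\psi(a)\ge1$, strictly if $\ell<L/2$. Both claims follow by concavity.
\end{proof}

\begin{theorem}\label{thm:first}
If $f$ is non-negative and concave on $[0,D]$ and $f^*>0$, then $\lambda(f,k)\le\frac94$.
\end{theorem}
\begin{proof}
Let $\ell$ be a peak of $f$. If $\ell\in\{0,D\}$, then $f(p)+f(D-p)\ge f(0)+f(D)\ge f^*$ for all $p$, so Lemma~\ref{lem:split} with unit weights at $0$ and $D$ gives $\lambda(f,k)\le2$. Otherwise Remark~\ref{rem:tent} lets us pass to $f_{\ell,D}$. If $\ell\le D/2$, then Lemmas~\ref{lem:split} and~\ref{lem:two} again give the bound $2$.

It remains to treat $D/2<\ell<D$. Let $x$ have weight $2(D-\ell)$ at each of $0$ and $D$, and weight $D$ at each of $D-\ell$ and $\ell$. Then $|x|=6D-4\ell$. We compute the profile with respect to $\ell f_{\ell,D}$, whose maximum is $\ell$. By symmetry, let $p\le D/2$.
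\begin{description}
\item[Case $0\le p\le D-\ell$:]
\[
 \Phi_x(p)=2(D-\ell)\Big(p+\frac{\ell p}{D-\ell}\Big)+D\big((D-\ell-p)+(\ell-p)\big)=D^2 .
\]
\item[Case $D-\ell\le p\le D/2$:]
\[
 \Phi_x(p)=2(D-\ell)D+D(2\ell-D)=D^2 .
\]
\end{description}
Lemma~\ref{lem:split} now yields
\[
 \lambda(f,k)\le\frac{\ell(6D-4\ell)}{D^2}=\frac94-\frac{(4\ell-3D)^2}{4D^2}\le\frac94 .\qedhere
\]
\end{proof}

\section{The Chain Technique}\label{sec:chain}

We now compute $\lambda(f_\ell,k)$ exactly. Fix $1\le\ell\le D$, and put $\alpha:=\ell/k$ and $\beta:=1-\alpha$. Define
\begin{equation}\label{eq:rec}
 u_{-1}:=0,\qquad u_0:=1,\qquad u_{j+1}:=2\beta u_j-u_{j-1},\qquad S_j:=u_0+\dots+u_j .
\end{equation}
Thus $u_j$ is the value at $\beta$ of the $j$-th Chebyshev polynomial of the second kind; for instance $u_1=2\beta$ and $u_2=4\beta^2-1$. Let $r$ be the largest integer with
\[
 r\ell\le D\qquad\text{and}\qquad u_0,\dots,u_r\ge0 .
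\]
Note that $r\ge1$. Put $\delta:=D-(r+1)\ell$ and $\Delta:=\ell u_r-\delta$, and define
\begin{equation}\label{eq:Lambda}
 \Lambda(k,\ell):=\frac{2(k-\ell)}{k+1-\dfrac{k\,\Delta_+}{\ell\,S_r}}\quad(1\le\ell\le D),
 \qquad\qquad \Lambda(k,0):=\frac{2k}{k+1}.
\end{equation}
The proof of Theorem~\ref{thm:local} will show that the denominator is positive. Each pair $(k,\ell)$ with $\ell\ge1$ has exactly one of three types:
\begin{description}
\item[Type I:] $\delta\le0$. Here $\Delta\ge0$.
\item[Type II:] $0<\delta<\ell u_r$. Here $\Delta>0$.
\item[Type III:] $\delta>0$ and $\delta\ge\ell u_r$. Here $\Delta\le0$.
\end{description}

\begin{lemma}\label{lem:u}
\begin{enumerate}
\item[(a)] We have $u_rS_r-u_{r+1}S_{r-1}=S_r$.
\item[(b)] In types II and III, we have $2\ell<D$, $u_{r+1}<0$, $u_r<1$, and $u_r\le u_{r-1}$.
\item[(c)] If $\ell<k/2$, then $u_2>0$ and $r\ge2$. If $\ell\ge D/3$, then $(k,\ell)$ has type I.
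\end{enumerate}
\end{lemma}
\begin{proof}
(a) The identity $u_ru_i-u_{r+1}u_{i-1}=u_{r-i}$ holds for $i=0$ and $i=1$, and both sides satisfy the recurrence \eqref{eq:rec} as functions of $i$. So it holds for $0\le i\le r$, and we sum over these $i$.

(b) From $\delta>0$ we get $2\ell\le(r+1)\ell<D$. Maximality of $r$ then forces $u_{r+1}<0$, and (a) gives $u_rS_r<S_r$. Finally, $2\beta>1$, so $u_{r-1}=2\beta u_r-u_{r+1}\ge u_r$.

(c) If $\ell<k/2$, then $\beta>\frac12$ and $2\ell\le D$, which proves the first claim. If in addition $\ell\ge D/3$, then $\delta\le D-3\ell\le0$. If $\ell\ge k/2$, then $\delta\le D-2\ell<0$.
\end{proof}

For the rest of the section, profiles are taken with respect to the rescaled tent
\[
 h(z):=\beta\ell\,f_\ell(z)=\beta z-(z-\ell)_+ .
\]
It has $h^*=\beta\ell$ and the same local parameter as $f_\ell$.

Let $0\le j\le r$, and let $s$ be a real number with $0\le s\le D-j\ell$. The \emph{chain} $Z(j,s)$ has, for each $i=0,\dots,j$, weight $u_{j-i}$ at $s+i\ell$ and also at the mirror point $D-s-i\ell$. Weights at coinciding points are added, so the mass is $2S_j$. By Remark~\ref{rem:real} we may regard a chain as a weighting.

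Whatever the length of a chain, its profile has only three non-constant terms. To state this, put
\[
 b:=\alpha(k+1),\qquad \ang a:=\min\{a,D-a\}\quad(a\in\mathbb R).
\]
Note that $\ang a$ is negative for $a\notin[0,D]$.

\begin{lemma}\label{lem:chain}
Let $p\in\cC$ and $e:=\ang p\ge0$. Then
\[
 \Phi_{Z(j,s)}(p)=bS_j-u_{j+1}\min\{e,\ang s\}+u_j\min\{e,\ang{s-\ell}\}+\min\{e,\ang{s+(j+1)\ell}\}.
\]
\end{lemma}
\begin{proof}
For $|z|\le k$ we have
\[
 h(|z|)=\ell+\beta|z|-\tfrac12|z-\ell|-\tfrac12|z+\ell| .
\]
Insert this into $H(p):=\sum_{i=0}^ju_{j-i}\,h(|p-s-i\ell|)$ and collect terms. For $1\le i\le j$, the coefficient of $|p-s-i\ell|$ is $\beta u_{j-i}-\frac12(u_{j-i+1}+u_{j-i-1})=0$. For $i=0$, it is $\beta u_j-\frac12u_{j-1}=\frac12u_{j+1}$. For $i=-1$ and $i=j+1$, it is $-\frac12u_j$ and $-\frac12$, respectively. Hence
\[
 H(p)=\ell S_j+\tfrac12\Big(u_{j+1}|p-s|-u_j|p-(s-\ell)|-|p-(s+(j+1)\ell)|\Big).
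\]
The profile of the chain is $H(p)+H(D-p)$, and for every real $a$,
\[
 \tfrac12\big(|p-a|+|D-p-a|\big)=\max\big\{|p-\tfrac D2|,\,|a-\tfrac D2|\big\}=\tfrac D2-\min\{e,\ang a\}.
\]
This produces the three minima in the claim, together with the constant $2\ell S_j+\frac D2(u_{j+1}-u_j-1)$. Summing $u_{i+1}-2u_i+u_{i-1}=-2\alpha u_i$ over $i=0,\dots,j$ gives $u_{j+1}-u_j-1=-2\alpha S_j$. So the constant is $(2\ell-\alpha D)S_j=bS_j$.
\end{proof}

\begin{theorem}\label{thm:local}
For $1\le\ell\le D$ we have $\lambda(f_\ell,k)=\Lambda(k,\ell)$.
\end{theorem}
\begin{proof}
Put $\omega:=\frac12(b-\Delta_+/S_r)$, so that \eqref{eq:Lambda} reads $\Lambda(k,\ell)=h^*/\omega$. We construct weightings $y$ and $x$ with
\begin{equation}\label{eq:goal}
 \Phi_y(p)\le\omega|y|\qquad\text{and}\qquad\Phi_x(p)\ge\omega|x|\qquad\text{for all }p\in\cC .
\end{equation}
By \eqref{eq:local}, the first inequality implies $\omega>0$ and $\lambda(h,k)\ge h^*/\omega$. By Lemma~\ref{lem:split}, the second implies $\lambda(h,k)\le h^*/\omega$. As before, write $e=\ang p$.

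In types I and II we take $y:=Z(r,0)$. In both types $\delta<\ell$, by Lemma~\ref{lem:u}(b) in type II, and therefore $\ang{(r+1)\ell}=\delta$. Also $\ang0=0$ and $\ang{-\ell}=-\ell$. Since $\omega|y|=bS_r-\Delta$, Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:y}
 \Phi_y(p)=bS_r-\ell u_r+\min\{e,\delta\}=\omega|y|-(\delta-e)_+ .
\end{equation}
In type III we have $\omega=b/2$ and take $y:=Z(0,0)$. Then $\Phi_y(p)=b-\ell+\min\{e,\ang\ell\}\le b=\omega|y|$. This proves the first half of \eqref{eq:goal}, and we turn to $x$.

\begin{description}
\item[Type I:] Since $\delta\le0$, the profile \eqref{eq:y} equals $\omega|y|$ everywhere. Take $x:=y$.

\item[Type II:] Put $\tau:=-u_{r+1}>0$ and
\[
 x:=\Delta\cdot Z(r,\ell)+\ell\tau\cdot Z(r-1,\ell).
\]
Both chains are defined because $(r+1)\ell<D$. By Lemma~\ref{lem:u}(a), we have $|x|=2M$ with
\[
 M:=\Delta S_r+\ell\tau S_{r-1}=\ell(u_rS_r+\tau S_{r-1})-\delta S_r=(\ell-\delta)S_r .
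\]
Here $\ang\ell=\ell$, $\ang{(r+1)\ell}=\delta$, and $\ang{(r+2)\ell}=\delta-\ell<0$. Lemma~\ref{lem:chain} gives
\begin{align*}
 \Phi_{Z(r,\ell)}(p)&=bS_r+\tau\min\{e,\ell\}-(\ell-\delta),\\
 \Phi_{Z(r-1,\ell)}(p)&=bS_{r-1}-u_r\min\{e,\ell\}+\min\{e,\delta\}.
\end{align*}
Using $\Delta-\ell u_r=-\delta$, we obtain
\[
 \Phi_x(p)=bM-\Delta(\ell-\delta)+\tau\big(\ell\min\{e,\delta\}-\delta\min\{e,\ell\}\big).
\]
The last term is non-negative since $0<\delta<\ell$. Thus $\Phi_x(p)\ge M(b-\Delta/S_r)=\omega|x|$.

\item[Type III:] Put $\sigma:=-\Delta/2\ge0$, so that $D=(r+1+u_r)\ell+2\sigma$. Take
\[
 x:=Z(r-1,\ell+\sigma),
\]
which is defined because $r\ell+\sigma\le D$. Since $r\ge1$ and $0\le u_r<1$, we have $\ang\sigma=\sigma$, $\ang{\ell+\sigma}=\ell+\sigma$, and $\ang{(r+1)\ell+\sigma}=u_r\ell+\sigma$. Let $e':=(e-\sigma)_+$. Then $\min\{e,z+\sigma\}=\min\{e,\sigma\}+\min\{e',z\}$ for all $z\ge0$, so Lemma~\ref{lem:chain} gives
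\[
 \Phi_x(p)=bS_{r-1}+(1-u_r+u_{r-1})\min\{e,\sigma\}+\big(\min\{e',u_r\ell\}-u_r\min\{e',\ell\}\big).
\]
The second and third terms are non-negative because $0\le u_r<1$ and $u_{r-1}\ge0$. Thus $\Phi_x(p)\ge bS_{r-1}=\omega|x|$.\qedhere
\end{description}
\end{proof}

\section{Lower Bounds}\label{sec:lower}

A bad neighborhood for one player need not extend to a stable coloring, since her neighbors must be content as well. With a constant profile this difficulty disappears.

\begin{lemma}\label{lem:equalizer}
Let $f$ be as in Section~\ref{sec:local}. Let $y$ be an integer weighting of mass $n$ whose profile has the constant value $a$. Then
\[
 \PoA(K_{n,n},k,f)=\lambda(f,k)=\frac{nf^*}{a}.
\]
\end{lemma}
\begin{proof}
On each side of $K_{n,n}$, give color $p$ to exactly $y(p)$ vertices. Every player earns $a$ whichever color she picks, so this coloring is stable and has welfare $2na$. Coloring one side with $0$ and the other with a peak of $f$ gives welfare $2n^2f^*$. Hence $\PoA(K_{n,n},k,f)\ge nf^*/a$. Remark~\ref{rem:local} and Lemma~\ref{lem:split} give $\PoA(K_{n,n},k,f)\le\lambda(f,k)\le nf^*/a$.
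\end{proof}

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item[(a)] For $k=5$ and the function $f_{3,4}$, which is non-negative and concave on $[0,4]$, we have $\PoA(K_{6,6},5,f_{3,4})=\frac94$. So the bound of Theorem~\ref{thm:first} is attained.
\item[(b)] For odd $k$ and $f(z)=\min\{z,k-z\}$, we have $\max_G\PoA(G,k,f)=\frac{2k}{k+1}$, attained on $K_{k,k}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We apply Lemma~\ref{lem:equalizer}. In (a), the function $3f_{3,4}$ takes the values $0,1,2,3,0$ on $\cC$. The weighting $(1,2,0,2,1)$ has mass $6$ and constant profile $8$, and $6\cdot3/8=\frac94$. In (b), unit weights on all colors have the constant profile $\sum_{i=0}^{k-1}\min\{i,k-i\}=\frac{k^2-1}{4}$, and $f^*=\frac{k-1}2$. By Remark~\ref{rem:local}, no other graph is worse.
\end{proof}

\begin{proposition}\label{prop:pure}
If $\ell=0$ or $(k,\ell)$ has type I, then for some $n$ we have
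\[
 \PoA(K_{n,n},k,f_\ell)=\lambda(f_\ell,k)=\Lambda(k,\ell).
\]
\end{proposition}
\begin{proof}
For $\ell=0$, unit weights at $0$ and $D$ have the constant profile $2-\frac Dk=\frac{k+1}{k}$, and Lemma~\ref{lem:equalizer} applies. In type I, the chain $Z(r,0)$ has constant profile by \eqref{eq:y}. Its positions are integers, and its weights are rational since $\beta$ is rational. Clear denominators and apply Lemma~\ref{lem:equalizer} and Theorem~\ref{thm:local}.
\end{proof}

For the other two types we attain $\Lambda(k,\ell)$ by a coarse correlated equilibrium on a single edge.

\begin{proposition}\label{prop:cc}
If $(k,\ell)$ has type II or III, then $\PoAcc(K_{1,1},k,f)\ge\Lambda(k,\ell)$ for some $f\in\cF_{k,\ell}$.
\end{proposition}
\begin{proof}
On a single edge $\WOPT=2f^*$. It suffices to find a random coloring in which each player has expected payoff $f^*/\Lambda(k,\ell)$ and no fixed color earns more. Recall that $2\ell<D$.

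\begin{description}
\item[Type II:] Take $f:=h$ and $y:=Z(r,0)$, and start with the weights $\pi(s,t):=y(s)y(t)$ on pairs of colors. We have $y(0)=y(D)=u_r$, and every other point $p$ of the chain has $\ang p\ge\ell>\delta$. So \eqref{eq:y} gives
\begin{equation}\label{eq:pi}
 \sum_{s,t}\pi(s,t)\,h(|s-t|)=\sum_py(p)\Phi_y(p)=\omega|y|^2-2u_r\delta .
\end{equation}
Put $\varepsilon:=u_r\delta/(2\beta\ell)$. Subtract $\varepsilon$ from $\pi(0,0)$ and $\pi(\ell,\ell)$, and add it to $\pi(0,\ell)$ and $\pi(\ell,0)$. Do the same with the colors $D$ and $D-\ell$, which differ from $0$ and $\ell$.

All entries remain non-negative. Indeed, $\delta<\ell u_r$ and $2\beta>1$ give $\varepsilon\le u_r^2$, while $y(\ell)=y(D-\ell)\ge u_{r-1}\ge u_r$. The marginals are unchanged, and the left side of \eqref{eq:pi} grows by $4\varepsilon\beta\ell=2u_r\delta$. If we draw the two colors from the modified $\pi/|y|^2$, each player therefore has expected payoff $\omega=h^*/\Lambda(k,\ell)$. A fixed color $t$ earns $\Phi_y(t)/|y|\le\omega$.

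\item[Type III:] Take $f(z):=\min\{1,\frac{k-z}{k-\ell}\}$, which lies in $\cF_{k,\ell}$ and has $f^*=1$. Let each player's color be uniform on $\{0,D\}$, and let the two colors agree with probability $\eta$. A fixed color $t$ earns
\[
 \frac{f(t)+f(D-t)}2\le\frac{k+1}{2(k-\ell)}=\frac1{\Lambda(k,\ell)} .
\]
The expected payoff is $\eta+\frac{1-\eta}{k-\ell}$. Since $\frac1{k-\ell}\le\frac{k+1}{2(k-\ell)}\le1$, it equals $1/\Lambda(k,\ell)$ for some $\eta\in[0,1]$.\qedhere
\end{description}
\end{proof}

\section{General Concave $f$}\label{sec:general}

We first collect the results for a prescribed peak, and then maximize over the peak.

\begin{theorem}\label{thm:peak}
For all $k\ge2$ and $0\le\ell\le k-1$,
\[
 \max_{G,\ f\in\cF_{k,\ell}}\PoAcc(G,k,f)=\max_{f\in\cF_{k,\ell}}\lambda(f,k)=\Lambda(k,\ell).
\]
If $\ell=0$ or $(k,\ell)$ has type I, in particular if $\ell\ge\frac{k-1}{3}$, then also
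\[
 \max_{G,\ f\in\cF_{k,\ell}}\PoA(G,k,f)=\Lambda(k,\ell).
\]
\end{theorem}
\begin{proof}
For $f\in\cF_{k,\ell}$, Remarks~\ref{rem:local} and~\ref{rem:tent} give
\[
 \PoA(G,k,f)\le\PoAcc(G,k,f)\le\lambda(f,k)\le\lambda(f_\ell,k).
\]
The last quantity is $\Lambda(k,\ell)$, by Theorem~\ref{thm:local} if $\ell\ge1$ and by Proposition~\ref{prop:pure} if $\ell=0$. Propositions~\ref{prop:pure} and~\ref{prop:cc} supply the matching lower bounds. By Lemma~\ref{lem:u}(c), every pair with $\ell\ge\frac{k-1}3$ has type I.
\end{proof}

\begin{proposition}\label{prop:values}
If $0\le\ell<\frac k2$, then $\Lambda(k,\ell)<2$. If $\frac k2\le\ell\le k-1$, then
\begin{equation}\label{eq:right}
 \Lambda(k,\ell)=\frac{2\ell(3k-2\ell)}{k^2-k+2\ell}=2+\frac{2(2\ell-k)(k-1-\ell)}{k^2-k+2\ell},
\end{equation}
and this value equals $\PoA(K_{n,n},k,f_\ell)$ for $n=6k-4\ell$.
\end{proposition}
\begin{proof}
Let $\ell<\frac k2$. For $\ell=0$ and in type III, we have $\Lambda(k,\ell)=\frac{2(k-\ell)}{k+1}<2$. In the other cases let $y:=Z(r,0)$, and let $x$ and $a$ be as in Lemma~\ref{lem:two} with $L=k$. By Lemma~\ref{lem:u}(c), $y$ has positive weight at $(r-2)\ell$ and at $r\ell$. At least one of these points lies outside $[a,a+\ell]$. With profiles taken with respect to $f_\ell$, it follows from \eqref{eq:goal}, \eqref{eq:swap}, and Lemma~\ref{lem:two} that
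\[
 \frac{2|y|}{\Lambda(k,\ell)}\ \ge\ |x|\max_t\Phi_y(t)\ \ge\ \sum_py(p)\Phi_x(p)\ >\ |y| .
\]
Hence $\Lambda(k,\ell)<2$.

Now let $\ell\ge\frac k2$. Then $r=1$ and the type is I. The integer weighting $k\cdot Z(1,0)$ consists of weight $2(k-\ell)$ at each of $0$ and $D$, and weight $k$ at each of $\ell$ and $D-\ell$. Its mass is $6k-4\ell$, and its profile is constant by \eqref{eq:y}. We evaluate the profile at color $\ell$, with respect to $\ell f_\ell$. The four distances are $\ell$, $D-\ell$, $0$, and $2\ell-D$. None exceeds $\ell$, so the value is
\[
 2(k-\ell)D+k(2\ell-D)=k^2-k+2\ell .
\]
Lemma~\ref{lem:equalizer} and Theorem~\ref{thm:local} give the first equality in \eqref{eq:right} and the claim about $K_{n,n}$. The second equality follows by expanding.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $\ell_k:=\lfloor\frac{3k-1}4\rfloor$. Then
\[
 \max_{G,\ f\in\cF_k}\PoA(G,k,f)=\max_{G,\ f\in\cF_k}\PoAcc(G,k,f)=P(k),
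\]
where
\[
 P(k):=2+\frac{2(2\ell_k-k)(k-1-\ell_k)}{k^2-k+2\ell_k}.
\]
Both maxima are attained by $f_{\ell_k}$ on $K_{n,n}$ with $n=6k-4\ell_k$. We have $P(k)=2$ for $k\le4$ and $2<P(k)<\frac94$ for $k\ge5$, and $P(k)\to\frac94$ as $k\to\infty$.
\end{theorem}
\begin{proof}
The value \eqref{eq:right} is at least $2$. By Theorem~\ref{thm:peak} and Proposition~\ref{prop:values}, it therefore suffices to maximize $A(\ell)/B(\ell)$ over the integers $\frac k2\le\ell\le k-1$, where
\[
 A(\ell):=(2\ell-k)(k-1-\ell),\qquad B(\ell):=k^2-k+2\ell .
\]
This range contains $\ell_k$. In it, the numbers $2\ell-k$ and $2(k-1-\ell)$ are non-negative and have sum $k-2$. Hence
\begin{equation}\label{eq:amgm}
 0\le2A(\ell)\le\frac{(k-2)^2}4<\frac{k^2}4\le\frac{B(\ell)}4 .
\end{equation}
Since $A(\ell)-A(\ell-1)=3k-4\ell$ and $B(\ell)-B(\ell-1)=2$, we have
\[
 A(\ell)B(\ell-1)-A(\ell-1)B(\ell)=(3k-4\ell)B(\ell)-2A(\ell).
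\]
By \eqref{eq:amgm}, this is positive if $4\ell\le3k-1$ and non-positive if $4\ell\ge3k$. So $A/B$ increases up to $\ell_k$ and does not increase afterwards. This proves the formula and the claim about attainment.

The bound $P(k)<\frac94$ follows from \eqref{eq:amgm}. For $k\le4$ we have $A(\ell_k)=0$. For $k\ge5$, the value $\ell=k-2$ lies in the range and $A(k-2)=k-4>0$. Finally, $\ell_k/k\to\frac34$, so $A(\ell_k)/k^2\to\frac18$ and $B(\ell_k)/k^2\to1$. Thus $P(k)\to\frac94$.
\end{proof}

As an example, $P(5)=\frac{27}{13}$. Let $f=6f_3$, which takes the values $0,2,4,6,3$ at the distances $0,\dots,4$. On each side of $K_{18,18}$, use the colors $0,1,3,4$ with multiplicities $4,5,5,4$. Every player then earns $52$ with each of the five colors, whereas an optimal coloring pays her $108$.

\end{document}
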